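# Learning Priority Prices in the MEC System with Private Delay Weights: Two Classes Are Easier Than Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access edge computing (MEC), an access point can learn priority prices by posting prices and expected delays and observing the resulting congestion. Li, Siew, Quek and Chen showed that nested bisection finds the social optimum when users have one of two known delay weights. We show that no comparably fast mechanism exists when the weights are private, and we determine how many rounds are needed to come within $\epsilon$ of the optimal welfare. We study a large-population version of their preemptive M/M/1 model, with Lipschitz aggregate demand, a stability margin, and optimal welfare bounded away from zero. Feedback is exact, and rebates are allowed during learning. With two priority classes, the answer is $\Theta(1/\epsilon)$ rounds for deterministic mechanisms and $\Theta(\epsilon^{-2/3})$ for randomized ones. With any fixed number of classes above two, it is $1/\epsilon$ and $\epsilon^{-4/5}$ respectively, up to logarithmic factors. The difference has a geometric cause: optimal menus for two classes always lie on a curve, whereas for three classes they can fill a surface.

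**Index Terms:** Multi-access edge computing, priority pricing, private information, query complexity, lower bounds.

## I. Introduction

In MEC, end devices send computing jobs to a server at an access point (AP). Each offloaded job delays other users' jobs, and a selfish user ignores this cost. The AP can correct this with prices, and it can serve urgent jobs sooner by selling several priority classes. The right prices depend on preferences that the AP does not know.

Li, Siew, Quek and Chen [1] proposed to learn these prices. In each round the AP broadcasts a price and an expected delay for each of two classes, the users respond, and the AP measures the congestion. Two nested bisections converge to the social optimum, in a number of rounds polylogarithmic in the inverse stopping threshold.

This mechanism does not need the users' utility functions, but it does need their delay weights. There are exactly two weights, and both appear in the price formulas. Yet a weight reflects the urgency of a job and the state of a battery, which are also private. We ask how far the mechanism can be extended to this case.

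### A. Related works and main contributions

Mendelson and Whang [2] derived socially optimal, incentive-compatible priority prices for a known population. In routing games with unknown latencies, [3] learns tolls that enforce a target flow. The work [4] shows that optimal tolls can be learnt there if the total latency is observed, but not from flows alone. The work [5] learns welfare-maximizing prices from purchases, using the concavity of welfare in the quantities sold. Heterogeneous delay weights destroy concavity, as noted in [6], where the planner knows the weights and their distribution. Regret bounds for pricing in queues, such as [7], concern random arrivals, whereas our lower bounds hold with noiseless feedback. We know of no earlier upper or lower bound for the problem studied here.

We borrow several ideas. The rates $n^{-1}$ and $n^{-3/2}$ for deterministic and randomized integration of a monotone function are known; see Novak [8]. Our relative entropy argument follows the lower bounds for adaptive sensing in [9]. The exponent $4/5$ also governs the approximation of three-dimensional zonoids [10]–[12], which suggested it to us. Those results approximate a known measure and do not bound the cost of optimization. The adaptive partition in Appendix F is in the style of [13].

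Our main contributions are as follows. They hold for a fixed number $K$ of classes and the regular populations of Section II, with a sufficiently large fixed regularity constant.

1. *Bisection speed is impossible.* For every $K\ge2$, deterministic mechanisms need $\Omega(1/\epsilon)$ rounds and randomized mechanisms need $\Omega(\epsilon^{-2/3})$ (Theorem 1).
2. *Two classes.* Both bounds are attained up to constant factors (Theorem 3). Thus the global, nonconcave pricing problem costs no more than one integral of a monotone function.
3. *Three or more classes.* Randomized mechanisms need $\Omega(\epsilon^{-4/5}/\log(1/\epsilon))$ rounds, even if they also observe the welfare (Theorem 2). This bound and the deterministic one are attained up to logarithmic factors (Theorem 4).

## II. System Model

### A. Jobs and users

In [1], user $k$ has a delay weight $c_k$ and a concave utility $U_k$ of its offloading frequency. Facing price $p$ and delay $D$, it offloads until its demand $g_k=U_k'$ falls to $p+c_kD$. It therefore acts as a stream of jobs with weight $c_k$ and value $g_k(\xi)$, where $\xi$ is uniform on $[0,1]$. A job is offloaded when its value exceeds $p+c_kD$.

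Accordingly, a *population* is a finite measure $\mu$ on job types $(c,v)\in[0,1]^2$, giving their arrival rates. The service rate of the AP is one. We allow arbitrary decreasing demands, rather than only those produced by a particular channel model.

### B. Priority queue and welfare

The AP runs an M/M/1 queue with $K\ge2$ preemptive classes, class 1 being the highest. For class loads $\lambda=(\lambda_1,\dots,\lambda_K)$, put $y_0=1$ and $y_i=1-\lambda_1-\dots-\lambda_i$. The mean delays are

$$\mathcal D_i(\lambda)=\frac1{y_{i-1}y_i}.\tag{1}$$

For $K=2$ these are the delays in [1]. Solving (1) recursively for the $y_i$ gives a smooth inverse $\lambda=\ell(D)$ on $(0,\infty)^K$. Observing delays is thus equivalent to observing loads.

An *assignment* $x$ sends a fraction $x_i(c,v)\ge0$ of each type to class $i$, with $\sum_ix_i\le1$. Its loads, total weights and welfare are

$$\lambda_i=\int x_i\,d\mu,\qquad M_i=\int c\,x_i\,d\mu,\qquad V(x)=\sum_i\int\big(v-c\,\mathcal D_i(\lambda)\big)x_i\,d\mu .$$

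Let $V^\star$ be the largest possible welfare. We call $\mu$ *$\Lambda$-regular* if:

- **(R1)** its total mass is at most $1-1/\Lambda$;
- **(R2)** $V^\star\ge1/\Lambda$;
- **(R3)** every strip $\{|c-\theta|\le w\}$, and every strip $\{|v-p-cD|\le w\}$ with $D\ge1$, has mass at most $\Lambda w$.

Condition (R3) makes aggregate demand Lipschitz. Every bounded density satisfies it for some $\Lambda$. Throughout, constants may depend on $K$ and $\Lambda$, and $\epsilon$ is sufficiently small.

## III. Economics Model and Problem Formulation

A *menu* $m=(p,D)\in\mathbb R^K\times[1,\infty)^K$ lists a price and a posted delay for each class. As in [1], users respond to the posted values. A job earns $v-p_i-cD_i$ in class $i$ and $0$ by computing locally. It takes the best option, with ties broken in a fixed order. We write $\lambda(m)$, $M(m)$ and $V(m)$ for the resulting assignment. Note that $V(m)$ uses the true delays.

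**Learning Problem.** The AP knows $K$, $\Lambda$ and $\epsilon$. In each round it posts a menu $m$ and observes $\lambda(m)$ exactly. After at most $T$ rounds it outputs a menu $\hat m$. For every $\Lambda$-regular population, it must achieve $V(\hat m)\ge V^\star-\epsilon$ with probability at least $2/3$. Computation between rounds is unrestricted.

Define the users' surplus

$$S(m)=\int f_m\,d\mu,\qquad f_m(c,v)=\max\{0,\max_i(v-p_i-cD_i)\},$$

and put

$$L(m)=S(m)+p\cdot\ell(D),\qquad r(m)=\big(\ell(D)-\lambda(m),\ \ell'(D)^{\mathsf T}p-M(m)\big).$$

The *residual* $r(m)$ vanishes exactly when the posted delays are true and each price equals the marginal delay cost imposed on others.

For two menus $m,m'$, let $R\ge0$ be what a job loses under $m'$ by keeping its choice under $m$. Then

$$S(m')=S(m)-\lambda(m)\cdot(p'-p)-M(m)\cdot(D'-D)+\int R\,d\mu.\tag{2}$$

**Lemma 1.** *For a $\Lambda$-regular population:*

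*(a) An assignment with loads $\lambda$ has welfare at most $L(p,\mathcal D(\lambda))$, for every $p$.*

*(b) On any fixed bounded set of menus, $|\mathcal D(\lambda(m))-D|=O(|r(m)|)$ and $V(m)=L(m)+O(|r(m)|^2)$.*

*(c) Some menu $m^\star$ has $V(m^\star)=V^\star$ and $r(m^\star)=0$. Its entries lie in $[0,B]$, where $B=B(K,\Lambda)$.*

*Proof.* For (a), write $V(x)=\sum_i\int(v-c\mathcal D_i(\lambda)-p_i)x_i\,d\mu+p\cdot\lambda$.

For (b), let $\tilde D=\mathcal D(\lambda(m))$. The first bound holds because $\mathcal D$ is smooth on the convex set where all $y_i>0$. The second follows by Taylor expansion of $\ell$ in

$$V(m)=L(m)+p\cdot(\ell(\tilde D)-\ell(D))-M(m)\cdot(\tilde D-D).$$

For (c), an optimal assignment $x^\star$ exists by weak-* compactness, since welfare is a continuous function of $2K+1$ linear functionals. Using its loads and weights, set $D^\star=\mathcal D(\lambda)$ and $p^\star=\mathcal D'(\lambda)^{\mathsf T}M$. These are nonnegative, and bounded by (R1). First-order optimality gives

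$$\sum_i\int(v-p_i^\star-cD_i^\star)(x_i-x_i^\star)\,d\mu\le0\quad\text{for all }x.$$

So $x^\star$ gives almost every job a best option. Ties between distinct options have mass zero by (R3). Two classes have equal delays only if both are empty, and then almost no job prefers them. Hence $x^\star$ is the response to $m^\star$. ∎

The next lemma describes what the AP can measure. Call a set *simple* if it is a Boolean combination of $O(1)$ half-planes, each bounded by a line $c=\theta$ or a line $v=p+cD$ with $D\ge1$.

**Lemma 2.** *The mass of a simple set can be found in $O(1)$ rounds. Suppose that $0\le\varphi\le A$, that $\mu(\varphi>0)\le b$, and that every set $\{\varphi>t\}$ is simple. Then $O(n)$ rounds give either of the following estimates of $\int\varphi\,d\mu$:*

*(a) a deterministic estimate with error at most $Ab/n$;*

*(b) an unbiased estimate that is a sum of independent terms whose squared ranges total $O(A^2b^2/n^3)$.*

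*Proof.* Post $(p,D)$ for class 1 and $(p-\theta,D+1)$ for all other classes. The load of class 1 is the mass of

$$E(\theta,p,D)=\{c>\theta,\ v>p+cD\}.\tag{3}$$

Vertical cuts split a simple set into $O(1)$ trapezoids. Up to null sets, each is a signed sum of at most four sets (3).

It remains to integrate the decreasing function $F(t)=\mu(\varphi>t)$, as in [8]. Normalize $A=b=1$. A Riemann sum gives (a). For (b), halve an interval whenever its length times the drop of $F$ on it exceeds $n^{-2}$. At depth $j$ at most $\min(2^j,n^22^{-j})$ intervals are halved, so $O(n)$ intervals result. Evaluate $F$ at one uniform point of each and multiply by the length. Each term has range at most $n^{-2}$. ∎

## IV. Lower Bounds on the Number of Rounds

Both lower bounds start from a population with many exactly optimal menus. Small hidden perturbations then decide which of these menus is best.

**Lemma 3.** *For every $K\ge2$ there exist a population $\mu_0$ with bounded density, mass at most $2/3$ and optimal welfare $V_0>0$; a ball $\mathcal N$ of load vectors with center $\lambda^0$; a bounded smooth family of menus $m(\lambda)=(p(\lambda),\mathcal D(\lambda))$, $\lambda\in\mathcal N$; an interval $I$; and constants $\kappa,\eta>0$, with the following properties. Write $m(\lambda^0)=(p^0,D^0)$.*

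*(a) For every population within total variation $\kappa$ of $\mu_0$, every assignment with loads outside $\mathcal N$ has welfare at most $V_0-\kappa$.*

*(b) Under $\mu_0$, $L(m(\lambda))\le V_0$ for all $\lambda\in\mathcal N$.*

*(c) The density is at least $\kappa$ on $Z=\{c\in I,\ |v-p_2^0-cD_2^0|\le\eta\}$. Under every $m(\lambda)$, jobs with $c\in I$ strictly prefer class 2 to the other classes.*

*(d) There is a subfamily, the* plateau menus, *with $r=0$ and $L=V=V_0$. Their pairs $(p_2,D_2)$ contain a nonconstant curve through $(p_2^0,D_2^0)$. If $K\ge3$, they contain a neighborhood of this point.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every $K\ge2$ and all sufficiently large $\Lambda$, the Learning Problem requires $\Omega(1/\epsilon)$ rounds deterministically and $\Omega(\epsilon^{-2/3})$ rounds with randomization.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $K\ge3$ and all sufficiently large $\Lambda$, the Learning Problem requires $\Omega(\epsilon^{-4/5}/\log(1/\epsilon))$ rounds with randomization. This holds even for populations with uniformly bounded densities, and even if each round also reveals $M(m)$ and $V(m)$.*

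*Proof.* See Appendix C. ∎

*Remark 1:* The hard populations are close to the setting of [1]. All but $O(\eta)$ of their load has weights within $O(\eta)$ of $K$ known values. The constant $\eta$ can be made as small as desired by increasing $\Lambda$.

*Remark 2:* The lower bounds also apply to mechanisms that must handle finitely many users with individual arrival rates. Round the weights in the hard populations to a grid of mesh $\epsilon^2$, and treat each grid point as a user. Corresponding assignments have equal loads, and their welfares differ by $O(\epsilon^2)$. The proofs use only two facts about the feedback, and rounding preserves both: choices change at most $K$ times along the segment in Appendix B, and the measured integrals are affine in the perturbation in Appendix C.

## V. Learning-Based Pricing that Attains the Bounds

### A. Two priority classes

Write $(X,Y)=(D_1,D_2)$. At an optimum the total load is at least $V^\star\ge1/\Lambda$, so $Y-X\ge1/\Lambda$ by (1). Thus $m^\star$ lies in the convex set

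$$\mathcal B=\{0\le p_1,p_2\le B,\quad 1\le X,\quad X+1/\Lambda\le Y\le B\}.$$

The next lemma shows that a menu with small residual is nearly determined by one number. In particular, two classes admit no two-dimensional plateau.

**Lemma 4.** *Let $K=2$. There are constants $\omega,C>0$ such that, for every $\Lambda$-regular population and all $m,m'\in\mathcal B$, the jobs choosing differently under $m$ and $m'$ have mass at most $C|m-m'|$, and*

$$|m-m'|\le C\big(|r(m)|+|r(m')|+|(X+\omega Y)-(X'+\omega Y')|\big).\tag{4}$$

*Proof.* See Appendix D. ∎

At resolution $h$, therefore, only $O(1/h)$ menus deserve attention. The AP refines these menus and measures only the differences between neighbors. Let $h_j=2^{-j}$ and $\epsilon_j=\epsilon h_j^{1/4}$. Let $\mathcal G_j$ be a maximal $h_j$-separated subset of $\mathcal B$, let $J$ be the first index with $h_J\le\sqrt\epsilon$, and let $C_0$ be a large constant.

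> **Algorithm 1: Learning-based pricing for two classes with private weights**
>
> 1. Keep every menu in $\mathcal G_0$. For each, observe $\lambda$ and estimate $S$ and $M$ to accuracy $\epsilon$.
> 2. For $j=1,\dots,J$, process each $m'\in\mathcal G_j$ within distance $3h_j$ of a menu kept at level $j-1$. Choose one such kept menu $m$, and:
>    - Observe $\lambda(m')$.
>    - By Lemma 2, estimate $M(m')-M(m)$ to accuracy $\epsilon_j/h_j$ and $\int R\,d\mu$ to accuracy $\epsilon_j$.
>    - Form estimates of $M(m')$, of $r(m')$ and, by (2), of $S(m')$.
>    - Keep $m'$ if its estimated residual has norm at most $C_0h_j$.
> 3. Return the menu kept at level $J$ with the largest estimated $L$.

**Theorem 3.** *For $K=2$ and every $\Lambda$, Algorithm 1 solves the Learning Problem, after rescaling $\epsilon$ by a constant. It uses $O(1/\epsilon)$ rounds with deterministic estimates and $O(\epsilon^{-2/3})$ rounds with randomized estimates.*

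*Proof.* See Appendix E. ∎

### B. Any fixed number of classes

For more classes, the AP estimates the whole surplus function and then optimizes for a population consistent with the estimate.

**Theorem 4.** *For every $K\ge2$ and every $\Lambda$, the Learning Problem can be solved in $O(\epsilon^{-1}\log^2(1/\epsilon))$ rounds deterministically, and in $O(\epsilon^{-4/5}\log^2(1/\epsilon))$ rounds with randomization.*

*Proof.* See Appendix F. ∎

*Remark 3:* When their estimates are accurate, both algorithms output menus with residual $O(\sqrt\epsilon)$. The final posted delays are then within $O(\sqrt\epsilon)$ of the true ones. The lower bounds do not impose this requirement.

## VI. Conclusion

Fast learning of priority prices depends on knowledge of the delay weights. For regular populations with private weights, the number of rounds is polynomial in $1/\epsilon$. Its exponent is $1$ for deterministic mechanisms. For randomized mechanisms it is $2/3$ with two classes and $4/5$ with any larger fixed number.

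Logarithmic gaps remain for $K\ge3$, and we do not claim that Theorem 4 is computationally efficient. The populations in Theorem 1 place some mass on a line segment, so two classes may allow faster learning when the density is bounded. Our algorithms also use rebates and exact feedback, and the optimal rates without these remain open.

## Appendix A: Proof of Lemma 3

We prescribe a welfare function with a flat maximum and then build a population that realizes it.

*(1) Base menu.* Put $\alpha=1/(10K)$ and

$$\lambda_i^0=\frac1{2K},\qquad\gamma_i=(K+1-i)\alpha,\qquad\pi_i=\sum_{j\ge i}\frac{\alpha}{(y_j^0)^2}\in(0,0.4].$$

Let $D^0=\mathcal D(\lambda^0)$ and $p_i^0=\pi_i-\gamma_iD_i^0$. These are the prices of [2] for weights $\gamma_i$. For $i<K$,

$$p_i^0-p_{i+1}^0=\gamma_i\big((y_i^0)^{-2}-D_i^0\big)+\gamma_{i+1}\big(D_{i+1}^0-(y_i^0)^{-2}\big).$$

Both brackets are positive, so the weight indifferent between classes $i$ and $i+1$ lies in $(\gamma_{i+1},\gamma_i)$. Hence weights near $\gamma_i$ strictly prefer class $i$ to every other class.

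*(2) A flat welfare function.* For $(l,D)$ near $(\lambda_i^0,D_i^0)$, define $y',y>0$ by $l=y'-y$ and $D=1/(y'y)$. With $\zeta(s)=s^{1/2}-s^{-1/2}$, put $z'=\zeta(y'/y_{i-1}^0)$ and $z=\zeta(y/y_i^0)$. These are analytic local coordinates. To first order,

$$l-\lambda_i^0=y_{i-1}^0z'-y_i^0z,\qquad D-D_i^0=-D_i^0(z'+z).\tag{5}$$

For a small $k>0$, let $\Phi_i(l,D)=\pi_il-\gamma_ilD+Q_i(z',z)$, where

$$Q_2=k\,(y_2^0z^2-y_1^0z'^2),\qquad Q_i=A_i(z'+z)^2-k\,(y_{i-1}^0z'-y_i^0z)^2\quad(i\ne2).$$

For a load vector $\lambda$, put $z_i=\zeta(y_i/y_i^0)$, so that $z_0=0$. Since $\lambda_i\mathcal D_i=1/y_i-1/y_{i-1}$, summation by parts gives

$$\sum_i\Phi_i(\lambda_i,\mathcal D_i(\lambda))=\text{const}+\Psi(z),\qquad\Psi(z)=\sum_i\Big(Q_i(z_{i-1},z_i)-\frac{\alpha z_i^2}{y_i^0}\Big).\tag{6}$$

The quadratic form $\Psi$ has no $z_1z_2$ term. Choosing $A_1=\alpha/y_1^0+ky_1^0(1+y_1^0)$ removes $z_1$ altogether. For $K=2$ and small $k$, what remains is a negative multiple of $z_2^2$.

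For $K\ge3$, set $A_3=\dots=A_K=A$. At $A=0$ the form in $z_2,\dots,z_K$ is negative definite. Increase $A$ until it first becomes singular. The coefficient of $z_K^2$ shows that $A\le\alpha/y_K^0+k$. The matrix is tridiagonal with positive off-diagonal entries, so every nonzero null vector has $z_2\ne0$.

Thus $\Psi\le0$, and its kernel contains the $z_1$-axis. For $K\ge3$, the kernel projects onto the whole $(z_1,z_2)$-plane.

*(3) Realization by a density.* By (5), at the base point

$$\partial_l^2\Phi_i=-1/\rho_i,\qquad\partial_l\partial_D\Phi_i=-\bar c_i,\qquad\partial_D^2\Phi_i=b_i,$$

where $0<1/\rho_i=O(k)$, $\bar c_i=\gamma_i+O(k)$ and $0<b_i=O(1)$. For $i=2$ the signs follow from $y_1^0>y_2^0$: the form $Q_2$ is negative along $z'=-z$ and positive along $y_1^0z'=y_2^0z$.

Let $S_i(p,D)=\max_l[\Phi_i(l,D)-pl]$, with $l$ near $\lambda_i^0$. By the implicit function theorem, $S_i$ is analytic near $(p_i^0,D_i^0)$. There its gradient is $(-\lambda_i^0,-\gamma_i\lambda_i^0)$ and its Hessian is

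$$\rho_i\begin{pmatrix}1&\bar c_i\\ \bar c_i&\bar c_i^2+b_i/\rho_i\end{pmatrix}.$$

This is the moment matrix of a constant positive density on an interval $I_i$ with center $\bar c_i$ and length $\sqrt{12b_i/\rho_i}=O(\sqrt k)$. Fix $k$ so small that all weights in $I_i$ strictly prefer class $i$, and the line $v=p_i^0+cD_i^0$ over $I_i$ lies in $(0,1)\times(0,1/2)$.

Write $u=p-p_i^0$ and $q=D-D_i^0$. We claim that there is a continuous positive function $h_i$ on $I_i\times[-t_0,t_0]$, for some $t_0>0$, such that for small $u,q$,

$$S_i(p,D)=\text{const}-\lambda_i^0u-\gamma_i\lambda_i^0q+\int_{I_i}\int_0^{u+cq}(u+cq-t)\,h_i(c,t)\,dt\,dc.\tag{7}$$

Take $h_i=\sum_{n\ge0}h_{i,n}(c)t^n/n!$. The terms of degree $n+2$ in (7) agree exactly when

$$\int_{I_i}c^jh_{i,n}(c)\,dc=\partial_p^{\,n+2-j}\partial_D^{\,j}S_i(p_i^0,D_i^0),\qquad0\le j\le n+2.$$

For $n=0$, use the constant density above. For $n\ge1$, use the polynomial of degree at most $n+2$ with these moments. Cauchy's estimates bound the moments by $n!\,C^n$. The orthonormal Legendre polynomials on $I_i$ of degree at most $n+2$ have coefficients and sup norms at most $C^n$. Expanding in them gives $|h_{i,n}|\le n!\,C^n$, with a larger $C$. The series therefore converges and is positive for small $t_0$.

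*(4) The population.* Let $\eta<t_0$ be small. The population $\mu_0$ has $K$ groups. Group $i$ consists of:

- a *strip* with density $h_i(c,t)$ for $c\in I_i$ and $|t|\le\eta$, where $t=v-p_i^0-cD_i^0$;
- a uniform square *block* of side $\eta$, centered at height $v=3/4$.

Choose the mass and mean weight of the block so that, under the base menu, the group has load $\lambda_i^0$ and total weight $\gamma_i\lambda_i^0$. The strip has mass $O(\eta)$, so the block has mass $\lambda_i^0-O(\eta)$ and mean weight $\gamma_i+O(\eta)$.

On a neighborhood of the base menu that does not depend on $\eta$, group $i$ prefers class $i$ and its block offloads. For almost every $t$,

$$(t-s)_+=t_+-s\,\mathbf 1[t>0]+|s-t|\,\mathbf 1[t\text{ lies between }0\text{ and }s].$$

Hence the surplus of group $i$ is, up to a constant, the right side of (7) with $h_i$ set to zero for $|t|>\eta$. It is thus at most $S_i+\text{const}$, with equality when $|u|+|q|\le\eta$.

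Define $p_i(\lambda)=\partial_l\Phi_i(\lambda_i,\mathcal D_i(\lambda))$, so that $S_i+p_i\lambda_i=\Phi_i$ at $m(\lambda)$. Put $V_0=L(m(\lambda^0))$. On a small ball $\mathcal N$ independent of $\eta$, (6) gives

$$L(m(\lambda))\le V_0+\Psi(z)\le V_0.$$

This proves (b). Property (c) holds with $I=I_2$ and small $\kappa$.

The plateau menus are the $m(\lambda)$ with $z\in\ker\Psi$ and with $|u|+|q|<\eta$ in every class. For them $L=V_0$. By (2), their loads are $-\partial_pS_i=\lambda_i$ and their total weights are $M_i=-\partial_DS_i=-\partial_D\Phi_i$. The gradient of (6) in $\lambda$ is therefore $p-\mathcal D'(\lambda)^{\mathsf T}M$, and it vanishes on the kernel. Thus $r=0$ and $V=V_0$. The maps $(z_1,z_2)\mapsto(\lambda_2,\mathcal D_2)\mapsto(p_2,D_2)$ are local diffeomorphisms, which proves (d).

*(5) Global optimality.* Consider the limiting population with atoms of mass $\lambda_i^0$ at $(\gamma_i,3/4)$. Given an assignment, let $s_i$ be the offloaded load of the first $i$ atoms, and let $T_i$ be the load-weighted sum of their delays. The welfare is $\frac34s_K-\alpha\sum_iT_i$.

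For fixed class loads, the least total delay of jobs of load $s$ is obtained by taking the classes in order. It is the piecewise linear interpolant of the strictly convex function $s/(1-s)$ at the nodes $1-y_j$. Hence $T_i\ge s_i/(1-s_i)$, with equality only if $s_i$ is a node.

The resulting upper bound on welfare increases in each atom's offloaded load, at rate at least $3/4-4K\alpha>0$. Sending all of atom $i$ to class $i$ attains its maximum. So every optimal assignment has all the numbers $i/(2K)$ as nodes, which forces $\lambda=\lambda^0$. By compactness, assignments with loads outside the concentric ball of half the radius of $\mathcal N$ lose at least some $\kappa_1>0$, independent of $\eta$.

Now take an assignment for a population within total variation $\kappa$ of $\mu_0$. Averaging it over each block gives an assignment of the limiting population, with loads and welfare changed by $O(\eta+\kappa)$. Also, $V_0$ is within $O(\eta)$ of the positive limiting optimum. Taking $\eta$ and then $\kappa$ small proves (a). Finally, (a), (b) and the inequality in Lemma 1(a) show that $V_0$ is the optimal welfare of $\mu_0$. ∎

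## Appendix B: Proof of Theorem 1

*(1) Hard populations.* By Lemma 3(d), there are plateau menus $m^+,m^-$ and a small disc in $Z$ that lies above the class-2 line $v=p_2+cD_2$ of $m^+$ and below that of $m^-$. Remove density $\kappa$ from the disc. Spread the removed mass uniformly on a short segment $\Gamma$ of slope $-1$ with the same center.

Consider the effect on $L(m(\lambda))$. On the disc, $f_{m(\lambda)}=(v-p_2-cD_2)_+$. If the class-2 line misses $\Gamma$, the average of this function on $\Gamma$ equals its value at the center. By convexity, $L$ does not increase. If the line meets $\Gamma$, the average on $\Gamma$ is $O(|\Gamma|)$, while the average on the disc is at least a positive constant minus $O(|\Gamma|)$. Fix $\Gamma$ short enough that $L$ then decreases by at least a positive constant.

Divide $\Gamma$ into $n$ equal cells. Given $\sigma\in\{\pm1\}^n$, move the mass of cell $j$ uniformly onto its upper half if $\sigma_j=1$, and onto its lower half otherwise. Call the result $\mu_\sigma$, and put $\Sigma=\sum_j\sigma_j$.

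This move changes the integral of any $f_{m(\lambda)}$ by $O(1/n)$. It changes the integral of $v-p-cD$ by exactly $\beta(1+D)\Sigma/n^2$, for a constant $\beta>0$. The loads of $m^\pm$ are unaffected by both modifications, so

$$V^\star(\mu_\sigma)\ge V_0+\beta\max(\Sigma,0)/n^2.\tag{8}$$

The strips in (R3) cross $\Gamma$ transversally, so all $\mu_\sigma$ are $\Lambda$-regular for a fixed $\Lambda$. They are within total variation $\kappa$ of $\mu_0$ if the disc is small.

*(2) The output guesses a sign.* Use one more round to post the output menu, and let $\hat\lambda$ be its loads. Say that the mechanism *guesses plus* if $\hat\lambda\in\mathcal N$ and $\Gamma$ lies above the class-2 line of $m(\hat\lambda)$. Otherwise it *guesses minus*.

Let $n$ exceed a suitable constant. By Lemmas 1(a) and 3(a),(b), a guess of minus has welfare at most $V_0$. A guess of plus has welfare at most $V_0+\beta(1+\mathcal D_2(\hat\lambda))\Sigma/n^2$. By (8), guessing the sign of $\Sigma$ wrongly loses at least $\beta|\Sigma|/n^2$.

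*(3) Information.* Along $\Gamma$ the $K+1$ payoffs are affine, so the chosen option changes at most $K$ times. Reveal the signs of the cells that have such a change in their interior. These signs determine the loads, since every cell has a fixed mass. At most $K(T+1)$ signs are revealed in total. Take $n=CK(T+1)$ with $C$ a large integer.

Against a deterministic mechanism, set all hidden signs opposite to its guess. The guess is then wrong and $|\Sigma|\ge n/2$. Hence $\epsilon\ge\beta/(2n)$, giving $T=\Omega(1/\epsilon)$.

Against a randomized mechanism, choose $\sigma$ uniformly. The sum of the revealed signs is a stopped martingale with second moment at most $n/C$. For large $C$, its magnitude is at most $0.02\sqrt n$ with probability at least $0.95$. Given the transcript, at least $n/2$ signs remain independent and uniform. By the central limit theorem, their sum opposes the guess and has magnitude at least $0.07\sqrt n$ with probability at least $0.45$.

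So the loss is at least $0.05\beta n^{-3/2}$ with probability at least $0.4>1/3$. This gives $T=\Omega(\epsilon^{-2/3})$. ∎

## Appendix C: Proof of Theorem 2

We favor one random plateau menu and hide it in Gaussian noise.

*(1) Perturbations.* On $Z$, use the coordinates $c$ and $t=v-p_2^0-cD_2^0$. A class-2 line has the form $t=u+cq$. By Lemma 3(d), plateau menus realize every $(u,q)$ in a small square $\mathcal W$ about the origin. Choose $\mathcal W$ so that $|u|+|q|\le\min(1,\eta/2)$ on it.

Divide $I$ into intervals $I^{(i)}$ of small length $\delta$, and let $H=\sqrt{\log(1/\delta)}$. Fix a smooth $\psi$ supported in $[-3,3]$, with $\psi=1$ on $[-1,1]$ and $\int\psi=0$. For a vector $G=(G_{ij})$, where $|j|\delta\le3\eta/4$, let $\mu_G$ be $\mu_0$ plus the density

$$\tau\sum_{i,j}G_{ij}\,\mathbf 1[c\in I^{(i)}]\,\psi''(t/\delta-j),\qquad\tau=c_1/H.$$

Choose the constant $c_1$ so that this density has magnitude at most $\kappa$ whenever $\|G\|_\infty\le3H$. Integrating by parts twice, we find that the perturbation changes $L(m(\lambda))$ by

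$$\tau\delta^{5/2}\langle a(u,q),G\rangle,\qquad a_{ij}(u,q)=\delta^{-1/2}\int_{I^{(i)}}\psi\Big(\frac{u+cq}\delta-j\Big)dc.\tag{9}$$

For bounded $(u,q)$, the vector $a$ has $O(1/\delta)$ nonzero entries, each $O(\sqrt\delta)$. Thus $|a|=O(1)$, and similarly $a$ is $O(1/\delta)$-Lipschitz. On $\mathcal W$, each $i$ has some $j$ with $a_{ij}=\sqrt\delta$, so $|a|^2\ge|I|$.

*(2) A measurement sees few lines.* We claim that for every unit vector $w$,

$$\iint_{\mathbb R^2}\langle a(u,q),w\rangle^2\,du\,dq=O(\delta^2).\tag{10}$$

Let $F(c,t)=\sum w_{ij}\mathbf 1[c\in I^{(i)}]\psi(t/\delta-j)$ and $F_1(c,t)=\int_{-\infty}^tF(c,s)\,ds$. Since $\int\psi=0$, both are sums of bumps with bounded overlap. Hence $\|F\|_2=O(\delta)$ and $\|F_1\|_2=O(\delta^2)$.

Write $\hat F(c,\nu)=\int F(c,t)e^{-\mathrm i\nu t}dt$. Apply Plancherel's identity in $u$ and then in $q$, as for the Radon transform, and then Cauchy–Schwarz:

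$$\iint\Big|\int F(c,u+cq)\,dc\Big|^2du\,dq=\iint\frac{|\hat F(c,\nu)|^2}{|\nu|}\,d\nu\,dc\le2\pi\|F\|_2\|F_1\|_2=O(\delta^3).$$

Dividing by $\delta$ gives (10).

*(3) Planting a menu.* Choose $U$ uniformly in $\mathcal W$ and an independent standard Gaussian vector $\xi$. Set

$$G=\xi+A\,a(U),\qquad A=C_1H,\qquad\Delta=\tau A|I|\delta^{5/2},$$

where $C_1$ is a large constant. Note that $\Delta$ is a constant multiple of $\delta^{5/2}$. With probability $1-o(1)$ as $\delta\to0$, the following all hold.

- We have $\|G\|_\infty\le3H$, since $G$ has $O(\delta^{-2})$ coordinates. So $\mu_G$ is a population with bounded density, within total variation $\kappa$ of $\mu_0$.
- By (9), a plateau menu with line $U$ has $L\ge V_0+3\Delta/4$.
- The residual of this menu is $O(\delta^{3/2})$. Indeed, its nonzero entries have the form $\tau\langle b,G\rangle$, where $b$ depends only on $U$ and has $O(1/\delta)$ nonzero entries of size $O(\delta^2)$.

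Lemma 1(b), whose proof uses only (R1), then gives

$$V^\star(\mu_G)\ge V_0+3\Delta/4-O(\delta^3)\ge V_0+\Delta/2.$$

In particular, $\mu_G$ is $\Lambda$-regular for a fixed $\Lambda$.

Choose $\delta=\Theta(\epsilon^{2/5})$ with $\Delta\ge4\epsilon$. Post the output menu in an extra round, and let $\hat\lambda$ be its loads. By Lemmas 1(a) and 3(a),(b), success on the event above implies

$$\mathcal E:\qquad\hat\lambda\in\mathcal N\quad\text{and}\quad\langle\hat a,G\rangle\ge A|I|/4,$$

where $\hat a$ is the vector (9) of $m(\hat\lambda)$. Thus $\Pr(\mathcal E)\ge2/3-o(1)$.

*(4) Comparison with pure noise.* Each round's feedback is determined by $2K+1$ linear measurements of $G$, corresponding to the loads, the total weights and the total offloaded value. One more measurement determines whether $\mathcal E$ occurs. Extend the mechanism arbitrarily to feedback that comes from no regular population. Let $P_U$ be the law of the transcript given $U$, and let $P_0$ be its law when $G=\xi$.

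Take a $\delta^2$-net of the bounded set of lines of the menus $m(\lambda)$. The Gaussian tail bound, the Lipschitz bound on $a$, and $|\xi|=O(1/\delta)$ show that $\sup\langle a,\xi\rangle=O(H)$ with probability $1-o(1)$. The implied constant does not depend on $C_1$. Hence $P_0(\mathcal E)=o(1)$ for large $C_1$.

Orthonormalize the measurement vectors as they are chosen, discarding redundant ones. This gives at most $O(T+1)$ unit vectors $w_1,w_2,\dots$. Given the past, $\langle w_n,G\rangle$ is Gaussian with variance one. Its mean is $0$ under $P_0$ and $A\langle w_n,a(U)\rangle$ under $P_U$. Since $P_0$ does not depend on $U$, the chain rule and (10) give

$$\mathbb E_U\,\mathrm{KL}(P_0\|P_U)=\frac{A^2}2\,\mathbb E_0\sum_n\mathbb E_U\langle w_n,a(U)\rangle^2=O\big((T+1)H^2\delta^2\big).$$

By Pinsker's and Jensen's inequalities, the gap between the two probabilities of $\mathcal E$ forces this quantity to exceed a positive constant. Therefore $T=\Omega(\delta^{-2}H^{-2})=\Omega(\epsilon^{-4/5}/\log(1/\epsilon))$. ∎

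## Appendix D: Proof of Lemma 4

Let $\theta=(p_1-p_2)/(Y-X)$. Up to null sets, the two classes receive the jobs in

$$E_1=\{c>\theta,\ v>p_1+cX\},\qquad E_2=\{c<\theta,\ v>p_2+cY\}.$$

Call the gap between a job's best and second-best payoffs its *margin*. By (R3) and $Y-X\ge1/\Lambda$, jobs with margin at most $w$ have mass $O(w)$. Only jobs with margin $O(|m-m'|)$ can change their choice. This proves the first claim, and shows that $\lambda$, $M$ and $r$ are Lipschitz on $\mathcal B$.

Let $h$ be the bracket in (4). Since $\mathcal B$ is bounded, we may assume that $h$ is small. With $s=\lambda_1+\lambda_2$, the definition of $r$ gives the following, each up to $O(h)$:

$$\lambda_1=1-\frac1X,\qquad s=1-\frac XY,\qquad M_1=\frac{p_1-p_2}{X^2}-\frac{p_2}Y,\qquad M_2=\frac{p_2X}{Y^2}.\tag{11}$$

The same holds for $m'$. In particular, $s$ is bounded below by a positive constant. By (R3), so is $M_1+M_2$. Since $XM_1+YM_2=\theta(Y-X)/X+O(h)$, we have $\theta\ge\theta_0$ for a constant $\theta_0>0$.

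*(1) The delays are close.* By symmetry, assume $\Delta=Y'-Y\ge0$. Suppose that $h<\omega\Delta/C_1$, with $C_1$ large. In this step, constants do not depend on $\omega$. Then $\omega\Delta/2\le X-X'\le2\omega\Delta$, and (11) gives

$$\lambda_1'<\lambda_1,\qquad s'-s\ge\Delta/B^2-O(\omega\Delta).\tag{12}$$

We obtain a contradiction for small $\omega$ in each of two cases.

*Case i: $p_1'\ge p_1$.* Write

$$M_1'-M_1=\theta(\lambda_1'-\lambda_1)+\int(c-\theta)(\mathbf 1_{E_1'}-\mathbf 1_{E_1})\,d\mu.$$

The first term is negative. The integrand is at most one, and is positive only where $p_1'+cX'<v\le p_1+cX$. This set lies in a strip of width $2\omega\Delta$, so $M_1'-M_1\le O(\omega\Delta)$. On the other hand, (11) gives

$$M_1'-M_1=\frac{p_1'-p_1}{X^2}+(p_2-p_2')\Big(\frac1{X^2}+\frac1{Y'}\Big)+p_2\Big(\frac1Y-\frac1{Y'}\Big)+O(\omega\Delta).$$

The first and third terms are nonnegative, so $p_2-p_2'\le O(\omega\Delta)$. Thus no job's payoff in either class rises by more than $O(\omega\Delta)$. By (R3), $s'-s\le O(\omega\Delta)$, contradicting (12).

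*Case ii: $p_1'<p_1$.* The class-1 line moves down. If $\theta'\le\theta$, then $E_1\subseteq E_1'$, contradicting (12). So $\theta'>\theta$, and for $0\le c\le\theta$,

$$p_2'+cY'=p_1'+cX'-(\theta'-c)(Y'-X')\le p_2+cY-(\theta-c)\Delta.$$

Hence $E_2\subseteq E_2'$ and $M_2'\ge M_2$. Taking $c=0$ also gives $p_2'\le p_2-\theta_0\Delta$. Since $p_2'\ge0$ and $X'/Y'^2\le X/Y^2$, (11) yields

$$M_2'-M_2\le-\theta_0\Delta/B^2+O(\omega\Delta)<0,$$

a contradiction.

Fix such an $\omega$. We conclude that $\Delta=O(h)$, and therefore $|D-D'|=O(h)$.

*(2) The prices are close.* By the Lipschitz property we may replace $m'$ by $(p',D)$, keeping its residual $O(h)$. Then $|\lambda-\lambda'|=O(h)$. Let $b$ be the mass of jobs that change their choice.

The quantity $(p'-p)\cdot(\lambda-\lambda')$ is the total loss under $m$ from making the choices of $m'$, plus the total loss under $m'$ from making the choices of $m$. It is thus at least the integral of the margin under $m$ over the jobs that change. At least half of these jobs have margin $\Omega(b)$. Hence $b^2=O(h|p-p'|)$.

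The last two equations of (11) give $|p-p'|=O(|M-M'|+h)=O(b+h)$. Together these bounds give $|p-p'|=O(h)$. ∎

## Appendix E: Proof of Theorem 3

Suppose first that every estimate has its prescribed accuracy.

*(1) Correctness.* At level $j$, the error in $M$ is at most $\sum_{i\le j}\epsilon_i/h_i=O(\epsilon_j/h_j)$. This is $O(h_j)$, because $\epsilon=O(h_j^2)$. By (2), level $j$ adds $O(\epsilon_j)$ to the error in $S$. The total error in $S$ is thus $O(\epsilon)$. These bounds do not depend on $C_0$.

Let $m_j\in\mathcal G_j$ be nearest to $m^\star$. Then $|m_j-m_{j-1}|\le3h_j$ and $|r(m_j)|=O(h_j)$. For large $C_0$, induction shows that every $m_j$ is kept. From (2), $R\ge0$ and $r(m^\star)=0$, we get $L(m_J)\ge V^\star-O(h_J^2)$. The output has residual $O(\sqrt\epsilon)$, so Lemma 1(b) gives

$$V(\hat m)\ge L(\hat m)-O(\epsilon)\ge L(m_J)-O(\epsilon)\ge V^\star-O(\epsilon).$$

*(2) Number of rounds.* Menus kept at level $j$ are $h_j$-separated and have residual $O(h_j)$. By (4), only $O(1)$ of them have $X+\omega Y$ in any interval of length $h_j$. So $O(1/h_j)$ menus are processed at level $j$.

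By Lemma 4, the jobs that change their choice between $m$ and $m'$ have mass $O(h_j)$. The function $R$ is supported on these jobs and is $O(h_j)$. Each entry of $M(m')-M(m)$ is a difference of two integrals of $c$ over subsets of these jobs. All the level sets involved are simple. In Lemma 2, the ratio of $Ab$ to the required accuracy is thus $O(h_j^2/\epsilon_j)$ for every estimate. The deterministic total is

$$O\Big(\sum_jh_j^{-1}\,\frac{h_j^2}{\epsilon_j}\Big)=O\Big(\frac1\epsilon\sum_jh_j^{3/4}\Big)=O(1/\epsilon).$$

With randomization, Hoeffding's inequality shows that $O\big((j+1)(h_j^2/\epsilon_j)^{2/3}\big)$ rounds make an estimate fail with probability at most $c_04^{-j}$, for any fixed $c_0>0$. For small $c_0$, the probability that any estimate fails is below $1/3$. When none fails, the total is

$$O\Big(\epsilon^{-2/3}\sum_j(j+1)h_j^{1/6}\Big)=O(\epsilon^{-2/3}).$$

The AP stops if this budget is exceeded. ∎

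## Appendix F: Proof of Theorem 4

Fix a box of menus containing all those with entries of magnitude at most $B+2$.

*(1) Estimating $S$ suffices.* Suppose that the AP has estimates of $S$, accurate to $O(\epsilon)$, on an $\epsilon$-net of the box. It chooses any $\Lambda$-regular population $\hat\mu$ consistent with them, which is possible since $\mu$ is one. It outputs the optimal menu $\hat m$ of $\hat\mu$ from Lemma 1(c). Surplus functions are Lipschitz, so those of $\mu$ and $\hat\mu$ differ by $O(\epsilon)$ on the whole box.

Take the menu used to measure a set (3), with $0\le\theta\le1$ and $p,D\in[0,B]$. Increase its class-1 price or delay by $\sqrt\epsilon$. By (R3), the last term in (2) is $O(\epsilon)$. Hence $\mu$ and $\hat\mu$ give this set the same mass and total weight, up to $O(\sqrt\epsilon)$.

The jobs choosing any one class under $\hat m$ form a difference of two such sets. So $\hat m$ has residual $O(\sqrt\epsilon)$ under $\mu$, and Lemma 1(b) gives

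$$V_\mu(\hat m)\ge L_{\hat\mu}(\hat m)-O(\epsilon)=V^\star(\hat\mu)-O(\epsilon).$$

Exchanging the two populations shows that $V^\star(\hat\mu)\ge V^\star(\mu)-O(\epsilon)$. Thus $\hat m$ is $O(\epsilon)$-optimal.

*(2) A tree of squares.* Use the coordinates $(c,v-c)\in[-1,1]^2$, in which dyadic squares are simple sets. We build a tree by repeatedly splitting squares into four, and write $d_Q$ for the side of a square $Q$.

For a menu $m$, the function $f_m$ has bounded gradient and is affine off $O(1)$ lines. Descend from the root, and stop at a square if it is a leaf or meets none of these lines. The stopping squares partition the root. At depth $j$ there are $O(2^j)$ of them, since their parents meet the lines. Hence their sides sum to $O(\text{depth of the tree})$.

If a stopping square is not a leaf, the integral of $f_m$ on it is determined by its mass and its two first moments. We estimate the moments about the lower left corner of every internal square by Lemma 2, with $A=d_Q$, $b=\mu(Q)$ and $n=n_Q$.

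*(3) Deterministic estimate.* Put $\tau=\epsilon/\log(1/\epsilon)$. Split $Q$ if $\mu(Q)>\tau$ and $d_Q>\tau$, and take $n_Q=\lceil\mu(Q)/\tau\rceil$. On a leaf, use its mass times the value of $f_m$ at its center.

Each stopping square contributes error $O(\tau d_Q+\tau\mu(Q))$. The depth is $O(\log(1/\tau))$, so the total error is $O(\epsilon)$. Each level costs $O(1/\tau)$ rounds, for a total of $O(\epsilon^{-1}\log^2(1/\epsilon))$.

*(4) Randomized estimate.* With the same $\tau$, split $Q$ if $\mu(Q)\sqrt{d_Q}>\tau$, and take

$$n_Q=\big\lceil(\mu(Q)\sqrt{d_Q}/\tau)^{2/3}\big\rceil.$$

The depth is again $O(\log(1/\tau))$. At depth $j$, the sum of $n_Q$ over internal squares is $O(2^{j/3}\tau^{-2/3})$ by Hölder's inequality. It is also $O(2^{-j/2}/\tau)$, since $n_Q\le2\mu(Q)\sqrt{d_Q}/\tau$. Use the first bound when $2^j\le\tau^{-2/5}$ and the second otherwise. The total is $O(\tau^{-4/5})$, which also bounds the number of squares.

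In each leaf of positive mass, draw an independent point from the conditional distribution of $\mu$. Choosing subsquares with probabilities proportional to their masses locates this point within $\epsilon$ in $O(\log(1/\epsilon))$ rounds. Estimate the leaf's integral by its mass times the value of $f_m$ there. Rounding the points contributes total error $O(\epsilon)$.

Apart from this rounding, the estimate of $S(m)$ is unbiased and is a sum of independent terms. Each stopping square contributes $O(\tau^2d_Q)$ to the sum of squared ranges, which is therefore $O(\tau^2\log(1/\tau))$.

The net has polynomially many points in $1/\epsilon$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the error is $O(\tau\log(1/\epsilon))=O(\epsilon)$ at all of them. The number of rounds is $O(\tau^{-4/5}\log(1/\epsilon))$, which is $O(\epsilon^{-4/5}\log^2(1/\epsilon))$. Rescaling $\epsilon$ by a constant completes the proof. ∎
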